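\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\free}{\mathcal{F}}
\newcommand{\link}{\mathcal{L}}
\newcommand{\good}{\mathcal{G}}
\newcommand{\pump}{\textsc{Pump}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{\textbf{Stability and Instability of Repeated Balls-into-Bins\\ on Dynamic Regular Graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{repeated balls-into-bins} process, $n$ balls sit on the $n$ nodes of a network and, in each synchronous round, every non-empty node forwards one ball to a random neighbor. Becchetti, Clementi, Natale, Pasquale and Posta proved that the maximum load stabilizes at $\bigO(\log n)$ on the complete graph, and conjectured a logarithmic bound on all regular graphs. We consider regular networks that an oblivious adversary may change in every round.

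\smallskip
Let $H$ be any regular graph of constant degree $d\geq 2$ in which at least half of the nodes lie in no triangle, such as a ring or a triangle-free Ramanujan graph. We prove that, just by relabeling the nodes of $H$, the adversary can drive the maximum load to $n^{\Omega(1)}$ from any initial configuration and keep it there for super-polynomially many rounds, with high probability (w.h.p.). The load is still super-polylogarithmic for degrees up to $\log^{0.49} n$. Conversely, on every sequence of regular graphs with constant absolute spectral gap and degree at least $C\log^7 n$, the maximum load is $\bigO(\log n)$ w.h.p.\ after $\bigO(n\log n)$ rounds, from any configuration. Thus the degree that guarantees stabilization on dynamic expanders is $(\log n)^{\Theta(1)}$.
\end{abstract}

\section{Introduction}

The \emph{repeated balls-into-bins} process runs on a network of $n$ nodes, called bins, that hold $n$ balls in total. Time proceeds in synchronous rounds. In a round, each non-empty bin sends one of its balls to a uniformly random neighbor. The process describes $n$ parallel random walks in a network whose nodes can forward only one token at a time. The \emph{maximum load} $M^{(t)}$ is the buffer size that these walks need at time $t$.

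Becchetti, Clementi, Natale, Pasquale and Posta~\cite{BCNPP} call a configuration \emph{legitimate} when its maximum load is $\bigO(\log n)$. They proved that the process on the complete graph is self-stabilizing: w.h.p., it becomes legitimate in $\bigO(n)$ rounds and stays so for polynomially many rounds. They conjectured that the load remains logarithmic on every regular graph, and suggested two reasons. The load of a non-empty bin never increases in expectation, and many bins should be empty. Their case for random-walk protocols rests in part on networks that undergo faults and changes. In this paper we ask what happens when the network does change.

We use the standard model of a \emph{dynamic regular graph}~\cite{AKL,DMP,SZ}. Round $t$ takes place on a $d$-regular graph $G_t$, where $d \geq 2$, and the sequence $G_0,G_1,\dots$ is chosen by an \emph{oblivious} adversary, who never sees the balls. There are good grounds to expect stability in this model. Both of the above reasons still apply; in particular, after every round at least $n/8$ bins are empty in expectation. Moreover, the two closest relatives of the process are insensitive to the adversary. If the balls start from distinct bins and do not delay each other, every load is a sum of independent Bernoulli variables with total mean one. If they do delay each other, but the bins fire at independent exponential times, the uniform distribution on configurations is stationary for every regular graph~\cite{Kelly}. It is therefore preserved by every sequence of such graphs. In both cases the maximum load is $\bigO(\log n)$ w.h.p.\ at every given time.

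\medskip\noindent\textbf{Our Results.}
We show that the synchronous process behaves quite differently. Let $2\leq d\leq\log n$, and let $H$ be any $d$-regular graph in which at least half of the nodes lie in no triangle. We construct an oblivious adversary that only uses graphs isomorphic to $H$ and forces
\[
M^{(t)}\ \geq\ c\, n^{c/(d^2\log^3 d)}\qquad\text{w.h.p., for each } t\geq n^{0.1},
\]
from any initial configuration (Theorem~\ref{thm:lower}). Here $c>0$ is an absolute constant. The bound is polynomial for constant $d$, and it exceeds every power of $\log n$ for $d\leq\log^{0.49}n$. Optimal spectral expansion does not help, since $H$ may be one of the high-girth Ramanujan graphs of~\cite{LPS}. One can think of the bins as mobile agents that carry their queues around a fixed network.

The cause is a small correlation created by synchronous updates. Two bins that stay adjacent for a long time hold slightly more balls than two bins whose neighbors keep changing. The adversary turns this into a pump, and runs $\Theta(\log n/\log d)$ pumps in series.

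We then prove that expansion together with polylogarithmic degree defeats every oblivious adversary. Suppose that every $G_t$ has absolute spectral gap at least $\gamma$ and degree at least $C\gamma^{-4}\log^7n$. Then, from any configuration, $M^{(t)}=\bigO(\log n)$ w.h.p.\ for each $t\geq C\gamma^{-1}n\log n$ (Theorem~\ref{thm:upper}). The theorem also covers directed graphs.

Hence, on dynamic expanders, polylogarithmic degree is both necessary and sufficient for the load to stabilize at a logarithmic value. We do not determine the exponent. Neither theorem concerns static graphs of constant degree. Theorem~\ref{thm:lower} does show that a proof of the conjecture of~\cite{BCNPP} cannot rest only on properties that are shared by all sequences of copies of the graph, such as the sign of the drift, the number of empty bins, or expansion.

\medskip\noindent\textbf{Related Work.}

\smallskip\noindent - \emph{Repeated Balls-into-Bins.}
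The process first appeared within gossip algorithms~\cite{BCEG,EK,BCNPS}. As reported in~\cite{BCNPP}, those analyses cover either very short periods or give an $\bigO(\sqrt t)$ bound after $t$ rounds on regular graphs. On the complete graph, Los and Sauerwald~\cite{LS} proved that the maximum load with $n\leq m\leq\mathrm{poly}(n)$ balls has order $(m/n)\log n$. Cancrini and Posta proved propagation of chaos~\cite{CP19} and bounded the mixing time~\cite{CP20}. We know of no earlier result on the process in adversarial dynamic graphs. Both of our proofs borrow the idea behind the \textsc{Tetris} process of~\cite{BCNPP}: once the empty bins are under control, the arrivals can be compared with independent ones.

\smallskip\noindent - \emph{Random Walks on Dynamic Graphs.}
Avin, Kouck\'y and Lotker~\cite{AKL} showed that an oblivious adversary can slow down a single walk exponentially, but only by using irregular graphs. For regular sequences, Sauerwald and Zanetti~\cite{SZ} recover several of the static bounds on mixing and hitting times. Das Sarma, Molla and Pandurangan~\cite{DMP} run many walks in dynamic regular networks, assuming enough bandwidth that congestion never delays them. Compounding a small bias over logarithmically many layers to get a polynomial effect is familiar from the biased walks of~\cite{ABKLP}. In our setting no step of any ball is biased.

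\smallskip\noindent - \emph{Interacting Particle Systems.}
In physical terms our pump is a ratchet~\cite{Reimann}. Marathe, Jain and Dhar~\cite{MJD} found a ratchet effect caused by interaction in the exclusion process with site-dependent periodic rates. They observed that it disappears when the rates are symmetric across each edge, as ours are. The potential in our upper bound compares a queue with a whole family of stationary queues. This device is adapted from the entropy inequalities for attractive particle systems~\cite{Rez}.

\section{Instability on sparse dynamic graphs}\label{sec:lower}

Let $Q_u^{(t)}$ be the load of bin $u\in[n]$ at time $t$, and let $M^{(t)}=\max_uQ_u^{(t)}$. Round $t$ leads from time $t$ to time $t+1$. We let every bin choose a destination in every round, and the choice is used only if the bin is non-empty. Logarithms are natural, $z^+=\max\{z,0\}$, and $n$ is sufficiently large.

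A \emph{queue} with arrivals $A_0,A_1,\dots$ is a sequence of non-negative integers with $Z_{t+1}=(Z_t-1)^++A_t$. Any two queues satisfy
\begin{equation}\label{eq:excess}
(Z_{t+1}-Z'_{t+1})^+\ \leq\ (Z_t-Z'_t)^+-\ind{Z'_t=0<Z_t}+(A_t-A'_t)^+ .
\end{equation}
Other standard facts are collected in Appendix~\ref{sec:app}. The goal of this section is the following theorem.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n$ be large enough, let $2\leq d\leq\log n$, and let $H$ be a simple $d$-regular graph on $n$ nodes, at least $n/2$ of which lie in no triangle. There is a random sequence $G_0,G_1,\dots$ of graphs isomorphic to $H$, generated independently of the balls, such that for every initial configuration of $n$ balls and every $t\geq n^{0.1}$,
\[
\Prob\left(M^{(t)}\geq c\,n^{c/(d^2\log^3d)}\right)\ \geq\ 1-e^{-n^{0.08}} .
\]
\end{theorem}

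By a union bound and averaging, each initial configuration also admits a deterministic sequence under which, w.h.p., the bound holds simultaneously for all $n^{0.1}\leq t\leq e^{n^{0.07}}$.

\subsubsection*{Overview of the analysis}
Suppose that the adversary knows a large \emph{pool} of bins of which a fraction $q$ is empty. A bin that gets fresh neighbors from this pool in every round is itself empty a fraction $q$ of the time, and its load has order $1/q$. The task is therefore to make $q$ polynomially small without looking at the balls. We do it in three steps.

\smallskip\noindent\emph{i)} Keep two bins adjacent and draw their other neighbors from the pool. Each is still empty a fraction $q$ of the time, but its mean load grows by $\Omega(1/(d^2q))$.

\smallskip\noindent\emph{ii)} Separate the two bins. They must now release their surplus, and a bin can do this only by being empty less often than its neighbors. The recently separated bins thus form a new pool, with empty fraction at most $(1-\eps)q$. Here $\eps$ depends on $d$ but not on $q$.

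\smallskip\noindent\emph{iii)} Feed a second, much smaller, population of pairs from the new pool, and iterate. Since edges are undirected, each population disturbs the pool that feeds it. Geometrically decreasing sizes make this disturbance smaller than the gain.

\subsection{On the load of two adjacent bins}

Put $\theta=1/d$. Fix $q\in(0,1)$ and let $\lambda=1-q$. A \emph{free queue} has i.i.d.\ $\Bin(d,\theta\lambda)$ arrivals. By Lemma~\ref{lem:queue}, its stationary mean is
\[
\mu(q)=\lambda+\frac{(1-\theta)\lambda^2}{2q}.
\]
A \emph{linked pair} is the Markov chain whose step from $(X,Y)$ to $(X',Y')$ is
\begin{equation}\label{eq:pair}
X'=(X-1)^++A+\xi\,\ind{Y>0},\qquad Y'=(Y-1)^++\tilde A+\tilde\xi\,\ind{X>0},
\end{equation}
where $A,\tilde A\sim\Bin(d-1,\theta\lambda)$ and $\xi,\tilde\xi\sim\Bin(1,\theta)$ are fresh independent variables.

\begin{lemma}\label{lem:pair}
Started from $(0,0)$, the linked pair converges in law to a symmetric stationary pair $(X,Y)$ with
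\[
\E e^{qX/4}\leq3,\qquad \Prob(X=0)=q,\qquad \E X\geq\mu(q)+\frac{\theta^2\lambda^3}{9q}.
\]
\end{lemma}

\begin{proof}
The step~\eqref{eq:pair} is non-decreasing in the state and in the four random variables. So the law of the pair increases stochastically with time. Each coordinate is dominated by a queue with arrivals $A+\xi$, whose mean is $1-(1-\theta)q\leq1-q/2$. By Lemma~\ref{lem:queue}, the laws converge to a symmetric stationary limit with the stated exponential moment.

At each time the pair is a non-decreasing function of independent Bernoulli variables. By Harris' inequality~\cite{Harris}, any two non-decreasing functions of it have non-negative covariance. For functions of at most linear growth, this passes to the limit $(X,Y)$.

Write $R=(X-1)^+$ and $B=\ind{X>0}$, so that $X=R+B$. Define $\tilde R,\tilde B$ from $Y$ in the same way. Let
\[
\sigma=\Cov(R,\tilde B)\geq0,\qquad \nu=\Cov(B,\tilde B).
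\]
From $\E X'=\E X$ and symmetry we get $\E B=\lambda$. Hence $S=A+\xi\tilde B$ has law $\Bin(d,\theta\lambda)$, and $\E[RS]=\lambda\E R+\theta\sigma$. The variables
\[
X(X-1)=R(R-1)+2R\quad\text{and}\quad X'(X'-1)=R(R-1)+2RS+S(S-1)
\]
have the same mean. This gives
\begin{equation}\label{eq:second}
2q\,\E R=(1-\theta)\lambda^2+2\theta\sigma,\qquad\text{that is,}\qquad \E X=\mu(q)+\frac{\theta\sigma}{q}.
\end{equation}
It remains to bound $\sigma$ from below. Given $(X,Y)$, the variables $X'$ and $Y'$ are independent. So $\Cov(X,Y)=\Cov(X',Y')$ reads
\[
\Cov(R+B,\tilde R+\tilde B)=\Cov(R+\theta\tilde B,\tilde R+\theta B).
\]
Since $\Cov(R,B)=q\,\E R$, this says that $2\sigma+(1-\theta^2)\nu=2\theta q\,\E R$. Together with~\eqref{eq:second}, it yields
\begin{equation}\label{eq:cross}
2\sigma+\nu=\frac{\theta\lambda^2}{1+\theta}.
\end{equation}

Next we show that $\nu$ cannot account for all of this sum. Let $\alpha=\Prob(A=0)$, so that $\alpha\leq e^{-\lambda/2}\leq1-\lambda/3$. Let $f(z)=\alpha(z-1)^+-(1-\alpha)\ind{z>0}$. Then $f(z+1)-f(z)=\alpha-\ind{z=0}$, so $z\mapsto\E f(z+A)$ is non-decreasing. It follows that $\E[f(X')\mid X,Y]$ is non-decreasing in $(X,Y)$, and so is $\Prob(Y'>0\mid X,Y)$. Conditional independence, Harris' inequality and stationarity give
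\[
0\leq\Cov\big(f(X'),\ind{Y'>0}\big)=\alpha\sigma-(1-\alpha)\nu .
\]
Thus $2\sigma\geq(1-\alpha)(2\sigma+\nu)$. By~\eqref{eq:cross} and $\theta\leq1/2$ we get $\sigma\geq\theta\lambda^3/9$, and~\eqref{eq:second} completes the proof.
\end{proof}

\subsection{Analysis of the \pump\ process}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textsc{Pump process} with parameters $q$ and $T$. Starting from $X_0=Y_0=0$,\\
- in rounds $0,\dots,T-1$, the pair $(X_t,Y_t)$ evolves as a linked pair, and\\
- in rounds $T,\dots,2T-1$, the load $X_t$ evolves as a free queue.
\end{minipage}}
\end{center}

\noindent
Let $\lambda_0=1/4000$ and $\Lambda=C_1\log^2d$. Here $C_1$ is a sufficiently large absolute constant, and in particular $\Lambda\geq40$.

\begin{lemma}\label{lem:pump}
If $q\leq1-\lambda_0$ and $q^2T\geq\Lambda$, then
\[
\frac1T\sum_{t=0}^{T-1}\Prob(X_t=0)\leq\frac54\,q,\qquad
\frac1T\sum_{t=T}^{2T-1}\Prob(X_t=0)\leq q-\frac{\theta^2\lambda_0^3}{18\,qT},\qquad
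\E X_T\geq\frac{\lambda_0^2}{4q}.
\]
\end{lemma}

\begin{proof}
Counting arrivals and departures gives
\begin{equation}\label{eq:balance}
\E X_{t+1}-\E X_t=
\begin{cases}
(1-\theta)\big(\Prob(X_t=0)-q\big)& \text{if } t<T,\\
\Prob(X_t=0)-q& \text{if } t\geq T.
\end{cases}
\end{equation}
For $t\leq T$, run the stationary pair $(X^*_t,Y^*_t)$ of Lemma~\ref{lem:pair} with the same random variables. Then $X_t\leq X_t^*$, and $\E X^*_t\leq5/q$ by Jensen's inequality. By~\eqref{eq:balance}, the first average is at most $q+10/(qT)\leq5q/4$.

For the other two claims we show that each half of the process nearly reaches equilibrium. Let $s=q\sqrt T$, $L=\lfloor T/s\rfloor$ and $\rho=(24/q)e^{-q^2L/32}$. Lemma~\ref{lem:queue}(a), applied to the dominating arrivals $A+\xi$ with $\delta=q/2$ and $\kappa=q/8$, gives
\[
\E\big[X^*_t\,\ind{X^*_t,\dots,X^*_{t+L-1}>0}\big]\leq\rho .
\]
Let $\Delta_t=\E[X^*_t-X_t]$. By~\eqref{eq:balance}, $\Delta_t-\Delta_{t+1}=(1-\theta)\Prob(X_t=0<X^*_t)$. The difference $X^*-X$ can decrease only in rounds with $X=0<X^*$, and then by at most one. It vanishes when $X^*=0$. So, if $X^*$ is zero at one of the times $t,\dots,t+L-1$, then at least $X^*_t-X_t$ of these times have $X=0<X^*$. Therefore $\Delta_t-\Delta_{t+L}\geq\frac12(\Delta_t-\rho)$, and
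\[
\Delta_T\leq\rho+2^{-\lfloor s\rfloor}\cdot5/q .
\]

From time $T$ on, run a stationary free queue $Z$ with the same arrivals as $X$. By~\eqref{eq:excess}, $(X-Z)^+$ does not increase, and it vanishes when $X=0$. Since $X_T\leq X_T^*$, Lemma~\ref{lem:queue}(a) gives $\E X_{2T}\leq\mu(q)+\rho$.

We have $q^2L\geq s-1$ and $s\geq\sqrt{C_1}\log d$. For $C_1$ large, both $\Delta_T$ and $\rho$ are thus at most $\theta^2\lambda_0^3/(36q)$. Lemma~\ref{lem:pair} now gives $\E X_T\geq\mu(q)\geq\lambda_0^2/(4q)$ and $\E X_T-\E X_{2T}\geq\theta^2\lambda_0^3/(18q)$. Summing~\eqref{eq:balance} over $T\leq t<2T$ proves the second claim.
\end{proof}

\subsection{The adversary}

\noindent\textbf{Parameters.} Let
\[
\eps=\frac{\lambda_0^3}{72\,d^2\Lambda},\qquad K=\left\lceil\frac{264\,d^2}{\eps}\right\rceil,\qquad
k=\left\lfloor\frac{0.01\log n}{\log(2Kd^2)}\right\rfloor .
\]
Thus $\eps=\Theta(1/(d^2\log^2d))$ and $k=\Theta(\log n/\log d)$. Define
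\[
a_j=(1-2\lambda_0)(1-\eps)^j\quad(0\leq j\leq k),\qquad T_j=\lceil\Lambda/a_{j-1}^2\rceil\quad(1\leq j\leq k).
\]
The number $a_j$ is the empty fraction that we aim for in the $j$-th pool. Note that $a_k\geq2^{-k-1}\geq n^{-0.01}$ and $T_j\leq T_k\leq n^{0.03}$.

Let $N_k$ be the least multiple of $2T_k$ that is at least $n^{0.8}$. For $j=k-1,\dots,1$, let $N_j$ be the least multiple of $2T_j$ that is at least $KN_{j+1}$. Then $\sum_{j\geq1}N_j\leq4n^{0.8}(2K)^{k-1}$, so
\begin{equation}\label{eq:size}
d^{2k+2}\sum_{j\geq1}N_j\leq n^{0.81}.
\end{equation}
Put $N_0=n-2\sum_{j\geq1}N_j\geq n-n^{0.81}$.

\medskip\noindent\textbf{Slots.} We call the nodes of $H$ \emph{slots}. An \emph{apex} is either a single slot or the two ends of an edge that lies in no triangle. The \emph{cone} of height $j$ with a given apex consists of the slots at distance less than $j$ from the apex. A slot of the cone at distance $r$ from the apex gets \emph{height} $j-r$. We shall choose cones of heights $1,\dots,k$ whose apexes are at pairwise distance greater than $2k$. Slots outside all cones get height $0$. The slots of edge apexes are \emph{linked}, and all other slots are \emph{free}. Any such choice has the following properties.
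\begin{itemize}
\item[(S1)] The heights of adjacent slots differ by at most one.
\item[(S2)] The edges leaving an apex of height $j$ end in distinct free slots of height $j-1$.
\item[(S3)] A slot of height $j\geq1$ that is not in an apex has a neighbor of height $j+1$.
\end{itemize}
We want exactly $N_j$ linked slots and $N_j$ free slots of each height $j\geq1$. Proceed in the order $j=k,\dots,1$. By (S3), the higher cones contain at most $2dN_{j+1}\leq2dN_j/K$ slots of height $j$ (none if $j=k$), and these are free. Add $N_j/2$ cones of height $j$ with an edge as apex. Then add cones of height $j$ with a single slot as apex, until there are $N_j$ free slots of height $j$.

There is always room for a new cone. By~\eqref{eq:size}, at most $2n^{0.81}$ slots are within distance $2k+1$ of the earlier apexes. Some other slot lies in no triangle, and we use this slot or any edge at it. By construction:
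\begin{itemize}
\item[(S4)] For $j\geq1$, at most a fraction $2d/K$ of the free slots of height $j$ are not apexes.
\end{itemize}

\medskip\noindent\textbf{Bins.} Partition the bins into \emph{levels} $0,\dots,k$. Level $0$ has $N_0$ bins, and level $j\geq1$ consists of $N_j$ disjoint pairs of bins. Give each pair of level $j$ an offset $o\in\{0,\dots,2T_j-1\}$, using all offsets equally often. The \emph{age} of its two bins at time $t$ is $(t+o)\bmod2T_j$. Let $\link_j^{(t)}$ be the set of bins of level $j$ with age less than $T_j$, and let $\free_j^{(t)}$ be the set of the other bins of level $j$. Each has size $N_j$. Let $\free_0^{(t)}$ be the whole of level $0$. We call these sets \emph{classes}. The classes $\free_j^{(t)}$ are the pools.

\medskip\noindent\textbf{The graph $G_t$.} For each $j$, place $\free_j^{(t)}$ on the free slots of height $j$ by a uniformly random bijection. Place the pairs of $\link_j^{(t)}$ on the edge apexes of height $j$ by a uniformly random bijection, orienting each pair with a fair coin. All these choices are independent, within a round and across rounds. Two bins are adjacent in $G_t$ when their slots are adjacent in $H$.

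\subsection{On the number of empty bins}\label{ssec:empty}

Let $W=\lfloor n^{0.1}\rfloor$ and fix the time considered in Theorem~\ref{thm:lower}. Condition on the configuration $W$ rounds earlier, and rename these two times $0$ and $W$. This only shifts the offsets.

If some load is at least $2W$ at time $0$, then $M^{(W)}\geq W$ and we are done. Otherwise delete balls so that exactly $\lfloor n/20\rfloor$ remain, with at most $\lceil Q_u^{(0)}/20\rceil\leq W/10+1$ in each bin $u$. By Lemma~\ref{lem:mono}, this can only decrease later loads. For the rest of the section we study this reduced process at times $0,\dots,W$.

\begin{lemma}\label{lem:bulk}
For $W/2\leq t\leq W$, the expected fraction of empty bins in level $0$ is at most $a_0$.
\end{lemma}

\begin{proof}
Let $u$ be a bin of level $0$, and condition on the current configuration. The probability that $u$ is placed next to a slot of positive height is at most $dn^{0.81}/N_0=o(1)$. Otherwise each neighbor of $u$ is a uniformly random other bin of level $0$. So the fraction $\phi$ of non-empty neighbors of $u$ has mean at most $0.06$. The number $A$ of arrivals at $u$ therefore satisfies $\E2^A\leq\E e^\phi\leq1+2\E\phi\leq1.2$. Since $2^{(z-1)^+}\leq(2^z+1)/2$, we get $\E2^{Q_u^{(t+1)}}\leq0.6\,(\E2^{Q_u^{(t)}}+1)$. For $t\geq W/2$ this gives
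\[
\E2^{Q_u^{(t)}}\leq0.6^t\,2^{W/10+1}+1.5\leq2,\qquad\text{and hence}\qquad\E\big(Q_u^{(t)}\big)^2\leq4 .
\]
A bin gains at most $d$ balls per round, so the levels $j\geq1$ never hold more than $n^{0.81}(d+1)W=o(n)$ balls. Level $0$ thus holds at least $n/21$ balls. By the Cauchy--Schwarz inequality, its expected number of non-empty bins is at least $(n/21)^2/(4n)\geq2\lambda_0n$.
\end{proof}

Consider the number of empty bins in each class at each time $0,\dots,W$. Consider also the total load, at time $W$, of the bins of level $k$ whose age is then $T_k$. Let $\good$ be the event that each of these quantities is within $n^{0.6}$ of its expectation.

\begin{lemma}\label{lem:conc}
$\Prob(\good)\geq1-e^{-n^{0.08}}$.
\end{lemma}

\begin{proof}
Generate the destinations by letting every slot choose a neighboring slot. The process is then determined by independent bijections, coins and choices, with at most $3nW$ entries in total. Consider a transposition in one bijection, or a change of one coin or one choice. It affects at most four slots in a single round, and hence the destinations of at most $4(d+1)$ bins. The next configuration moves by at most $8(d+1)\leq12d$ in $\ell_1$ distance. By Lemma~\ref{lem:mono}, so do all later ones. Each of our quantities is $1$-Lipschitz in this distance. By Lemma~\ref{lem:bd}, it deviates by more than $n^{0.6}$ with probability at most $2\exp(-n^{0.1}/(864d^2))$. A union bound finishes the proof.
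\end{proof}

\subsection{Coupling with \pump}

A \emph{profile} is a vector $(x_0,\dots,x_k)$ with $x_j\geq a_j$ and $x_{j+1}\leq4x_j$ for all $j$. Its entries may exceed one. We say that it \emph{holds} at time $t$ if, for all $j$, the expected fraction of empty bins is at most $x_j$ in $\free_j^{(t)}$ and at most $2x_j$ in $\link_j^{(t)}$.

\begin{lemma}\label{lem:couple}
Suppose that a profile holds at all times in $[s,W]$. Let $1\leq j\leq k$, and assume that $q=(1+\eps)x_{j-1}<1$. Let $u$ be a bin of level $j$ that has age $r$ at a time $t\in[s+2T_k,W]$. Then there is a coupling with the \pump\ process with parameters $q$ and $T_j$ such that $Q_u^{(t)}\geq X_r$ on $\good$.
\end{lemma}

\begin{proof}
Call a time \emph{good} if, in every class, the number of empty bins exceeds the bound given by the profile by at most $n^{0.6}$. This depends only on the current configuration. On $\good$, all times in $[s,W]$ are good. Condition on the history up to a good time, and write $x=x_{j-1}$ and $x'=(1+\eps/2)x$.

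Reveal one by one the occupants of up to $2d$ given free slots of height $j-1$. Each is empty with conditional probability at most
\[
\frac{xN_{j-1}+n^{0.6}}{N_{j-1}-2d}\leq x',
\]
because $x\geq n^{-0.01}$, $N_{j-1}\geq n^{0.8}$ and $1/\eps$ is at most polylogarithmic. So the indicators that these occupants are non-empty dominate independent Bernoulli variables of mean $1-x'$.

\smallskip\noindent
- Case (i): \emph{$u$ has age less than $T_j$.} Condition also on the edge that $u$ and its partner occupy. By (S2), their $2(d-1)$ other neighbors occupy distinct free slots of height $j-1$. Different slots choose their destinations independently. Hence the outside arrivals at the two bins, together with the indicators that the two bins choose each other, jointly dominate the variables $(A,\tilde A,\xi,\tilde\xi)$ of~\eqref{eq:pair}.

\smallskip\noindent
- Case (ii): \emph{$u$ has age at least $T_j$.} Let $S$ be the number of arrivals at $u$, and let $U\sim\Bin(d,\theta(1-x'))$. Given that $u$ is placed on an apex, $S$ dominates $U$ by (S2). Given that it is placed elsewhere and has no empty neighbor, $S\sim\Bin(d,\theta)$, which also dominates $U$.

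We bound the probability of the remaining event. By (S1), the neighbors of $u$ belong to levels $j-1$, $j$ and $j+1$, and the profile bounds each class of these levels by $32x$. Given the slot of $u$, each neighbor is thus empty with probability at most $33x$. By (S4), the remaining event has probability at most $(2d/K)\cdot33dx\leq\zeta$, where $\zeta=\eps x/4$. Therefore
\[
\Prob(S\geq i)\geq(1-\zeta)\Prob(U\geq i)\qquad\text{for all } i\geq1 .
\]
Obtain $U'$ from $U$ by deleting each ball independently with probability $2\zeta$. For $i\geq1$ we have $\Prob(U=i+1)\leq\frac12\Prob(U=i)$, and so $\Prob(U=i)\geq\frac12\Prob(U\geq i)$. It follows that
\[
\Prob(U'\geq i)\leq\Prob(U\geq i)-2\zeta\,\Prob(U=i)\leq\Prob(S\geq i).
\]
Since $(1-x')(1-2\zeta)\geq1-q$, the variable $S$ dominates $\Bin(d,\theta(1-q))$.

\smallskip
Now start \pump\ at time $t-r\geq s$, when $u$ has age $0$. At good times, draw its variables below the true ones as in the two cases. At other times, draw them independently. Either way they have the right law given the past. Both update rules are monotone, so $Q_u^{(t)}\geq X_r$ on $\good$.
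\end{proof}

\subsection{Back to the original process: Proof of Theorem~\ref{thm:lower}}

For $0\leq i\leq3k+1$, define a profile $x^{[i]}$ and a time $t_i$ by
\[
x_j^{[i]}=\max\{a_j,\ 4^j2^{-i}\},\qquad t_i=\lceil W/2\rceil+2iT_k .
\]
Note that $t_{3k+1}+2T_k\leq W$. We prove by induction on $i$ that $x^{[i]}$ holds at all times in $[t_i,W]$.

For $i=0$ all entries are at least one, so there is nothing to prove. Assume the claim for $i$, and let $t\in[t_{i+1},W]$. Level $0$ is covered by Lemma~\ref{lem:bulk}. Let $j\geq1$, $x=x_{j-1}^{[i]}$ and $q=(1+\eps)x$. Then $q^2T_j\geq\Lambda$. All ages are equally frequent in level $j$. So, whenever $q\leq1-\lambda_0$, Lemmas~\ref{lem:conc} and~\ref{lem:couple} bound the expected empty fractions of $\link_j^{(t)}$ and $\free_j^{(t)}$ by the two averages in Lemma~\ref{lem:pump}, up to an additive error $e^{-n^{0.08}}$.

\smallskip\noindent
- Case (i): $x=4^{j-1}2^{-i}$. Then $x_j^{[i+1]}\geq2x$. If $x\geq1/2$, the required bounds are trivial. Otherwise $q\leq1-\lambda_0$, and both fractions are at most $\frac54q+e^{-n^{0.08}}\leq2x$.

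\smallskip\noindent
- Case (ii): $x=a_{j-1}$. Then $q\leq1-\lambda_0$ and $q^2T_j\leq2\Lambda$. By the choice of $\eps$, the second average in Lemma~\ref{lem:pump} is at most
\[
(1-2\eps)q=a_j-2\eps^2a_{j-1}.
\]
The last term absorbs the additive error, so the fraction in $\free_j^{(t)}$ is at most $a_j$. The fraction in $\link_j^{(t)}$ is at most $\frac54q+e^{-n^{0.08}}\leq2a_j$.

\smallskip
This completes the induction. Since $a_k\geq2^{-k-1}$, the last profile is $(a_0,\dots,a_k)$. Apply Lemma~\ref{lem:couple} once more, with $j=k$, $t=W$ and $q=(1+\eps)a_{k-1}$. By Lemma~\ref{lem:pump} and the bound $X_{T_k}\leq dT_k$, each bin of level $k$ and age $T_k$ has expected load at least $\lambda_0^2/(4q)-o(1)$. There are $N_k/T_k\geq n^{0.77}$ such bins. On $\good$, their average load is within $n^{-0.17}$ of its expectation. Hence, on $\good$,
\[
M^{(W)}\ \geq\ \frac{\lambda_0^2}{5q}\ \geq\ \frac{\lambda_0^2}{5}\,e^{\eps(k-2)}\ \geq\ c\,n^{c/(d^2\log^3d)}
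\]
for a small enough absolute constant $c>0$. \qed

\section{Stabilization on dynamic expanders}\label{sec:upper}

We now allow more general routing. In round $t$, bin $w$ chooses destination $u$ with probability $P_t(w,u)$. For $0<\gamma\leq1$, call an $n\times n$ matrix $P$ a \emph{$(d,\gamma)$-expander} if it is doubly stochastic, its entries are at most $1/d$, and $\|P^\top f\|_2\leq(1-\gamma)\|f\|_2$ whenever $\sum_uf_u=0$. The simple random walk on a $d$-regular graph with absolute spectral gap $\gamma$ is an example. The process of~\cite{BCNPP} is the case $d=n$, $\gamma=1$.

\begin{theorem}\label{thm:upper}
For every constant $c\geq1$ there is a constant $C$ with the following property. Let $P_0,P_1,\dots$ be any fixed sequence of $(d,\gamma)$-expanders with $d\geq C\gamma^{-4}\log^7n$. Then, from any configuration of at most $n$ balls,
\[
\Prob\big(M^{(t)}>C\log n\big)\leq n^{-c}\qquad\text{for every } t\geq C\gamma^{-1}n\log n .
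\]
If $M^{(0)}\leq\gamma^{-1}\log^2n$, the same bound holds for every $t\geq C\gamma^{-2}\log^3n$.
\end{theorem}

By a union bound, after the stated time the process stays legitimate over any given period of polynomial length, w.h.p. Unlike~\cite{BCNPP}, we make no claim about the first few rounds after a legitimate start.

\subsubsection*{Overview of the analysis}
\emph{i)} Over a short window, we dominate the process by $n$ independent queues with Poisson arrivals. The large degree makes the error per round small.

\smallskip\noindent\emph{ii)} We measure the excess of these queues over nearly stationary ones. Routing never increases the total excess, and expansion makes it decay geometrically. This settles the case of moderate initial loads.

\smallskip\noindent\emph{iii)} We handle an arbitrary configuration by adding its balls in small batches, one batch per window.

\medskip
Let $a=1/24$ and $\beta=96(c+5)$. Let $b$ be a sufficiently large constant, depending on $c$, and set
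\[
h=\left\lfloor\frac{b^2\log^2n}{\gamma}\right\rfloor,\qquad
L=\left\lceil\frac{b^3\log^2n}{\gamma}\right\rceil,\qquad
W=\left\lceil\frac{b^4\log^3n}{\gamma^2}\right\rceil,\qquad
\eta=\frac1{200W}.
\]
We take $C$ so large, given $b$, that $\eta^2d\geq(c+5)\log n$. Then $1/d\leq\eta$ and $200W\leq d\leq n$. In the next two subsections the initial configuration is fixed, with at most $n$ balls and $M^{(0)}\leq h$, and all times are at most $2W$.

\subsection{Comparison with independent queues}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textsc{Poisson system.} Start $n$ independent queues from $\hat Q_u^{(0)}=Q_u^{(0)}$. In round $t$,\\
- let $p_u(t)=\Prob(\hat Q_u^{(t)}=0)$ and $\bar p_u(t)=\sum_wP_t(w,u)\,p_w(t)$, and\\
- give queue $u$ an independent Poisson number of arrivals with mean $1-\bar p_u(t)+2\eta$.
\end{minipage}}
\end{center}

\noindent
The numbers $p_u(t)$ and $\bar p_u(t)$ are deterministic. In the original process, let $\tau$ be the first time $t$ at which some bin $u$ has
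\[
\sum_wP_t(w,u)\,\ind{Q_w^{(t)}=0}<\bar p_u(t)-\eta .
\]

\begin{lemma}\label{lem:dom}
For all bounded, non-negative, non-decreasing functions $g_1,\dots,g_n$,
\begin{equation}\label{eq:dom}
\E\Big[\ind{\tau\geq t}\prod_ug_u\big(Q_u^{(t)}\big)\Big]\leq\prod_u\E\,g_u\big(\hat Q_u^{(t)}\big).
\end{equation}
Moreover, $\Prob(\tau<2W)\leq n^{-c-5}$.
\end{lemma}

\begin{proof}
We use induction on $t$, the case $t=0$ being an equality. Condition on a history up to time $t$ with $\tau>t$. The numbers of arrivals at the different bins are negatively associated~\cite[Theorem~13]{DR}. So the conditional expectation of the product at time $t+1$ is at most the product of the conditional expectations.

The number of arrivals at $u$ is a sum of independent Bernoulli variables. Each has mean at most $1/d$, and their total mean is at most $\min\{1,1-\bar p_u(t)+\eta\}$. A Bernoulli variable of mean $y\leq1/2$ is dominated by a Poisson variable of mean $-\log(1-y)\leq y(1+y)$. Hence the number of arrivals is dominated by a Poisson variable $\hat A_u$ of mean $1-\bar p_u(t)+2\eta$. Applying the induction hypothesis to the functions $z\mapsto\E\,g_u((z-1)^++\hat A_u)$ proves~\eqref{eq:dom} at time $t+1$.

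Now fix $u$ and $s>0$, and use~\eqref{eq:dom} with $g_w(z)=\exp(-sP_t(w,u)\ind{z=0})$. We have $\sum_wP_t(w,u)^2\leq1/d$. By Markov's inequality and Hoeffding's lemma, the probability that $\tau=t$ because of $u$ is at most $\exp(-s\eta+s^2/(8d))$. For $s=4\eta d$ this equals $e^{-2\eta^2d}$. A union bound over $u$ and $t$ finishes the proof.
\end{proof}

\subsection{Analysis of the Poisson system}

Expansion enters only through the next lemma. Let $\psi(y)=\int_a^{2a}(q-y)^+\,\mathrm dq$.

\begin{lemma}\label{lem:jensen}
Let $P$ be a $(d,\gamma)$-expander. Let $y$ be a non-negative vector with $y_u\geq2a$ for at least $n/12$ indices $u$, and let $\bar y=P^\top y$. Then
\[
\sum_u\psi(\bar y_u)\leq\Big(1-\frac\gamma{36}\Big)\sum_u\psi(y_u).
\]
\end{lemma}

\begin{proof}
Let $g_w=-\psi'(y_w)=\min\{a,(2a-y_w)^+\}$. The function $\psi$ is convex and $\psi'$ is $1$-Lipschitz, so
\[
\psi(y_w)\geq\psi(\bar y_u)+\psi'(\bar y_u)(y_w-\bar y_u)+\tfrac12\big(g_w+\psi'(\bar y_u)\big)^2 .
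\]
Average over $w$ with weights $P(w,u)$. The linear term vanishes, and the mean of the square is at least the variance of $g$ under these weights. Summing over $u$ gives
\[
\sum_u\psi(y_u)-\sum_u\psi(\bar y_u)\ \geq\ \tfrac12\big(\|g\|_2^2-\|P^\top g\|_2^2\big)\ \geq\ \tfrac\gamma2\,\|g_\perp\|_2^2 ,
\]
where $g_\perp$ is $g$ minus its mean. At least $n/12$ entries of $g$ are zero, so $\|g_\perp\|_2^2\geq\|g\|_2^2/12$ by Cauchy--Schwarz. Finally, $\psi(y_w)\leq\frac32g_w^2$ because $y_w\geq0$.
\end{proof}

\begin{lemma}\label{lem:poisson}
For $W\leq t\leq2W$ we have $\sum_u\Prob\big(\hat Q_u^{(t)}>\beta\log n\big)\leq n^{-c-2}$.
\end{lemma}

\begin{proof}
\emph{Empty queues.} The expected total load of the system grows by exactly $2\eta n$ per round, so it stays at most $1.02\,n$. By Markov's inequality,
\[
p_u(t+1)\geq e^{-1-2\eta}\,\Prob\big(\hat Q_u^{(t)}\leq1\big)\geq e^{-1.01}\big(1-\tfrac12\E\hat Q_u^{(t)}\big).
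\]
For $t\geq1$, the average of $p_u(t)$ over $u$ is therefore at least $0.49\,e^{-1.01}\geq1/6$. Hence at least $n/12$ queues have $p_u(t)\geq1/12=2a$.

\smallskip\noindent
\emph{The potential.} Let $\pi_\delta$ be the stationary law of a queue with Poisson arrivals of mean $1-\delta$. For $q\in[a,2a]$ put $q_t=q-2\eta t$, and note that $q_t\geq a/2$. For each $u$ and $q$, let $Z_{u,q}$ be a queue that starts from $\pi_q$ and has Poisson arrivals of mean $1-q_{t+1}$ in round $t$. By induction, $Z_{u,q}^{(t)}$ is dominated by $\pi_{q_t}$. Lemma~\ref{lem:queue}(b) then gives
\begin{equation}\label{eq:ref}
\Prob\big(Z_{u,q}^{(t)}=0\big)\geq q_t,\qquad\E\exp\big(aZ_{u,q}^{(t)}/4\big)\leq3 .
\end{equation}
In each round, couple the arrivals of $\hat Q_u$ and $Z_{u,q}$, independently of the past, so that the one with the larger mean is at least the other. The positive part of their difference then has mean $(q_t-\bar p_u(t))^+$. Define
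\[
V_t=\sum_u\int_a^{2a}\E\big(\hat Q_u^{(t)}-Z_{u,q}^{(t)}\big)^+\,\mathrm dq,\qquad
I_t=\sum_u\psi\big(\bar p_u(t)+2\eta t\big).
\]
By~\eqref{eq:ref}, $\Prob(Z_{u,q}^{(t)}=0<\hat Q_u^{(t)})\geq(q_t-p_u(t))^+$. Take expectations in~\eqref{eq:excess}, integrate over $q$ and sum over $u$. For $t\geq1$, Lemma~\ref{lem:jensen} applies to $y_u=p_u(t)+2\eta t$, and we get
\begin{equation}\label{eq:drop}
V_{t+1}\ \leq\ V_t-\sum_u\psi\big(p_u(t)+2\eta t\big)+I_t\ \leq\ V_t-\frac\gamma{36}\,I_t .
\end{equation}

\smallskip\noindent
\emph{Old excess disappears.} Let $\kappa=\gamma/(b^2\log n)\leq a/4$ and $m_t=\E\exp(2\kappa\hat Q_u^{(t)})$. The arrivals of $\hat Q_u$ have mean at most $1+2\eta$, so $m_{t+1}\leq e^{4\kappa^2+2\eta}(m_t+1)$. As $m_0\leq n^2$ and $\kappa^2W\leq\log n+\kappa^2$, we get $m_t\leq4n^{10}$ for all $t\leq2W$.

Fix $t$, $u$ and $q$. Let $\tilde Z$ be the queue that equals $\hat Q_u$ at time $t$ and from then on uses the arrivals of $Z_{u,q}$. By~\eqref{eq:excess},
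\[
\E\big(\hat Q_u^{(t+L)}-\tilde Z^{(t+L)}\big)^+\leq\sum_{s=t}^{t+L-1}\big(q_s-\bar p_u(s)\big)^+ .
\]
Also, $(\tilde Z-Z_{u,q})^+$ does not increase, and it vanishes when $\tilde Z=0$. Lemma~\ref{lem:queue}(a) with $\delta=a/2$ gives
\[
\E\big(\tilde Z^{(t+L)}-Z_{u,q}^{(t+L)}\big)^+\leq\kappa^{-1}m_t\,e^{-a\kappa L/4}\leq4n^{11-ab/4}.
\]
Add the two bounds, integrate and sum. With $\rho=n^{12-ab/4}$, we obtain
\begin{equation}\label{eq:fresh}
V_{t+L}\leq\rho+\sum_{s=t}^{t+L-1}I_s .
\end{equation}

\smallskip\noindent
\emph{Geometric decay.} For $t\geq1$, inequalities~\eqref{eq:drop} and~\eqref{eq:fresh} give $V_{t+L}\leq V_t-\frac\gamma{36}(V_{t+L}-\rho)$. That is,
\[
V_{t+L}-\rho\leq\frac{V_t-\rho}{1+\gamma/36}.
\]
We have $V_1\leq n$. At least $b\log n/(3\gamma)$ blocks of length $L$ fit between times $1$ and $W$, and $V_t$ is non-increasing for $t\geq1$. If $b$ is large enough, then $V_t\leq n^{-c-5}$ for $W\leq t\leq2W$.

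For such a $t$, some $q\in[a,2a]$ satisfies $\sum_u\Prob(\hat Q_u^{(t)}>Z_{u,q}^{(t)})\leq V_t/a$. By~\eqref{eq:ref}, the sum in the statement is at most $24V_t+3n^{1-a\beta/4}\leq n^{-c-2}$.
\end{proof}

\subsection{Back to the original process: Proof of Theorem~\ref{thm:upper}}

Apply~\eqref{eq:dom} with $g_u(z)=\ind{z>\beta\log n}$ for one bin $u$ and all other functions equal to one. Lemmas~\ref{lem:dom} and~\ref{lem:poisson} then show that, for every sequence of $(d,\gamma)$-expanders and at most $n$ balls,
\begin{equation}\label{eq:window}
M^{(0)}\leq h\quad\Longrightarrow\quad\Prob\big(M^{(t)}>\beta\log n\big)\leq n^{-c-1}\ \text{ for each } t\in[W,2W].
\end{equation}
We may assume that $\beta\log n\leq h/2$.

Take any initial configuration. Split its balls into $r\leq4n/h$ batches of at most $h/2$ balls each. For $0\leq i\leq r$, let copy $i$ of the process start at time $0$ with the first $i$ batches only. All copies use the same destinations, and copy $r$ is the original process. By Lemma~\ref{lem:mono}, copies $i-1$ and $i$ always differ by at most $h/2$ balls.

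Fix $t\geq rW$ and let $t_i=t-(r-i)W$. Copy $0$ is empty. Suppose that copy $i-1$ has maximum load at most $\beta\log n$ at time $t_{i-1}$. Then copy $i$ has maximum load at most $h$ at that time. By~\eqref{eq:window} and the Markov property, its maximum load at time $t_i$ is at most $\beta\log n$, except with probability $n^{-c-1}$. A union bound over $i$ gives $\Prob(M^{(t)}>\beta\log n)\leq n^{-c}$. Since $rW=\bigO(\gamma^{-1}n\log n)$, the first statement follows.

For the second statement, only the times $W\leq t<rW$ remain. Split $[0,t]$ into at most $r \leq n$ windows with lengths in $[W,2W]$, and apply~\eqref{eq:window} to each in turn. \qed

\section{Parallel Resource Assignment}

In the application described in~\cite{BCNPP}, the balls are tokens that stand for tasks or resources, and a node processes one token per round. Under FIFO, a token leaves a bin within a number of rounds equal to the current load of that bin. Under any strategy, a bin of load $\ell$ keeps one of its tokens for the next $\ell-1$ rounds. Our theorems thus translate into bounds on delays.

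\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:upper}, fix a period of $s\leq n^{c-1}$ rounds that starts after round $C\gamma^{-1}n\log n$. With FIFO queues, every token makes at least $\lfloor s/(C\log n)\rfloor$ steps in this period, with probability at least $1-1/n$.

Under the hypotheses and the adversary of Theorem~\ref{thm:lower}, let $d$ be constant and fix $t\geq n^{0.1}$. For every queueing strategy, w.h.p.\ some token makes no step in the $n^{\Omega(1)}$ rounds that follow time $t$.
\end{corollary}

\section{Conclusions and Open Questions}

On dynamic regular graphs, synchronous forwarding differs from its asynchronous counterpart by more than constant factors. The mean load of a bin depends slightly on how long it keeps its neighbors, and an oblivious adversary can amplify this dependence to a polynomial factor.

The main question left is the exact degree threshold on dynamic expanders, which we place between $\log^{0.49}n$ and $\bigO(\log^7n)$. We conjecture that it is $(\log n)^{1+o(1)}$. The heuristic reason is that a pump built from more than two bins might gain a factor $1+\Theta(1/d)$ per level.

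We use edges that lie in no triangle because Harris' inequality needs the outside arrivals of a linked pair to be independent. We expect a polynomial lower bound for every connected regular graph of constant degree. Finally, our adversary relabels almost every node in every round. It would be interesting to know how slowly a sparse network must change for the load to stay logarithmic.

\appendix
\section{Useful inequalities}\label{sec:app}

The following three facts are standard.

\begin{lemma}[Monotonicity]\label{lem:mono}
Run two copies of the process, with any numbers of balls, using the same destinations. If one configuration is coordinatewise at most the other, it remains so. In all cases, their $\ell_1$ distance does not increase.
\end{lemma}

\begin{proof}
The first claim holds because $(z-1)^+$ and $\ind{z>0}$ are non-decreasing in $z$. For the second, start a third copy from the coordinatewise minimum. It stays below both. Since balls are conserved, its distance to each of the two copies is constant, and these two distances add up to the initial distance between the copies.
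\end{proof}

\begin{lemma}[A single queue]\label{lem:queue}
Let $0<\delta<1$ and $0<\kappa\leq\delta/2$. Consider a queue whose arrivals are independent of each other and of $Z_0$. Suppose that each is a Poisson variable or a sum of independent Bernoulli variables, with mean at most $1-\delta$.
\begin{itemize}
\item[(a)] For every $L\geq1$, $\ \E\big[Z_0\,\ind{Z_0,\dots,Z_{L-1}>0}\big]\leq\kappa^{-1}\,\E e^{2\kappa Z_0}\cdot e^{-\delta\kappa L/2}$.
\item[(b)] Suppose that the arrivals are copies of a variable $A$ with mean exactly $1-\delta$. Then the queue started from zero increases in law to a stationary limit $Z$, and
\[
\Prob(Z=0)=\delta,\qquad\E e^{\kappa Z}\leq3,\qquad\E Z=1-\delta+\frac{\E[A(A-1)]}{2\delta}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Every arrival variable $A$ satisfies
\[
\varphi:=\E e^{\kappa(A-1)}\leq\exp\big((1-\delta)(\kappa+\kappa^2)-\kappa\big)\leq e^{-\delta\kappa/2}.
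\]
The event in (a) implies $Z_0+\sum_{t<L}(A_t-1)\geq0$. Given $Z_0$, it thus has probability at most $e^{\kappa Z_0-\delta\kappa L/2}$. Now use $z\leq e^{\kappa z}/\kappa$.

For (b), we have
\[
\E e^{\kappa Z_{t+1}}=\varphi\,\big(\E e^{\kappa Z_t}+(e^\kappa-1)\Prob(Z_t=0)\big).
\]
So the exponential moments are bounded, and the increasing sequence of laws has a stationary limit. Stationarity of the mean gives $\Prob(Z=0)=\delta$. The last display then gives $\E e^{\kappa Z}=\delta(e^\kappa-1)/(\varphi^{-1}-1)\leq2(1+\kappa)\leq3$. Stationarity of $\E[Z(Z-1)]$ gives $2\delta\,\E(Z-1)^+=\E[A(A-1)]$.
\end{proof}

\begin{lemma}[Bounded differences; see~\cite{McD}]\label{lem:bd}
Let $F$ be a function of mutually independent random variables and uniformly random bijections. Let $N$ be the number of variables plus the total size of the bijections. Suppose that changing one variable, or transposing two values of one bijection, changes $F$ by at most $\ell$. Then, for all $s>0$,
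\[
\Prob\big(|F-\E F|\geq s\big)\leq2\exp\Big(-\frac{s^2}{2N\ell^2}\Big).
\]
\end{lemma}

\begin{proof}
Reveal the variables and the values of the bijections one at a time. The completions of any two outcomes of a step are matched by one change or one transposition. So the Doob martingale has increments at most $\ell$ in absolute value, and Azuma's inequality applies.
\end{proof}

\end{document}
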